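\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathbf E}
\def\G{\mathcal G}
\def\M{\mathcal M}
\newcommand{\Min}{\mbox{\tt Min}_\infty}
\newcommand{\Risk}{\mbox{\tt Risk}}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf Learning Submanifolds for Inference \\
on Random Dot Product Graphs: \\ A Short Proof of Risk Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trosset and Priebe studied semisupervised decision rules for random dot
product graphs with latent positions on an unknown manifold.  Their main
theorem states that the risk of such a rule tends to the risk of an oracle
rule as auxiliary vertices accumulate.  We give a simpler, self-contained
proof.  One pair of inequalities, obtained by moving paths between the graph
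and the manifold, replaces the analysis of tubular manifolds.  Direct
arguments replace the imported theorems on spectral embedding and continuous
multidimensional scaling.  We cover all three embedding strategies, allow
ordinary $\epsilon$-neighborhood graphs, and obtain almost sure convergence.
For complete graph embedding, we also clarify which mode of convergence the
theorem requires.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

A network records which pairs of units are connected, and inference from a
network requires a model of how the connections arose.  In a random dot
product graph (RDPG, \cite{YS}), each vertex has a latent position in
Euclidean space and the probability of an edge is the inner product of two
positions.  Inference for these models is surveyed in \cite{survey}.

Athreya and collaborators \cite{LSM} considered latent positions that lie on
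a curve.  Trosset, Gao, Tang, and Priebe \cite{TGTP} learned an unknown curve
by applying Isomap \cite{isomap} to estimated latent positions.  Trosset and
Priebe \cite{TP} then treated manifolds of any dimension and general decision
problems.  Their main result \cite[Theorem~8]{TP} is that the risk of a rule
that learns the manifold converges to the risk of a rule that knows it.

The proof in \cite{TP} is the only one that we know.  Its central step is the
convergence of shortest path distances to Riemannian distances.  Because the
estimates lie off the manifold, that step applies the main theorem of
\cite{BSLT} to two nested tubular manifolds, bounds the curvature and branch
separation of the outer tube, and then compares distance in the tube with
distance in the manifold, separately for near and far pairs.  The other steps
import a consistency theorem for spectral embedding and three theorems on
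continuous multidimensional scaling from \cite{CMDS}.

We use none of those results.  A path in the graph is a polygon that stays
near the manifold, so the nearest point map carries it to a curve on the
manifold that is hardly longer.  This reduces the central step to
Lemma~\ref{lm:paths}.  The Euclidean representations are then handled by
comparing a minimizer with explicit competitors and passing to the limit.

Several of our devices come from earlier work.  The Lipschitz bound for the
nearest point map is due to Federer \cite{Federer}.  Arias-Castro and Chau
\cite[Section~2.3]{AC} used it to compare distances on two nearby surfaces;
see \cite{ABL} for related results on metric estimation.  Subdividing a
shortest curve to obtain a graph path is the method of \cite[Theorem~2]{BSLT}
and \cite[Proposition~1]{AL}.  For complete graph embedding we adapt the
perturbation method by which Murray and Pickarski \cite{MP} showed that
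optimal randomized embeddings are deterministic.  For Lipschitz embedding, the
use of an Arzel\`a-Ascoli argument follows \cite{CMDS}.

Sections \ref{rdpg} and \ref{infer} describe the model and the decision rules.
Section~\ref{converge} contains the proof.  There, Theorem~\ref{thm:dissim}
contains \cite[Theorem~4]{TP}, Theorem~\ref{thm:embed} takes the place of
\cite[Theorems 5--7]{TP}, and Theorem~\ref{thm:risk} is the main result.  One
point of interpretation arises.  For complete graph embedding, the hypothesis
of \cite[Theorem~8]{TP} refers to $L^2$ convergence, whereas its proof uses
pointwise convergence.  We prove the theorem under the pointwise reading, show
by example that $L^2$ convergence alone is not enough, and give a condition
under which it is enough.  Section~\ref{discuss} collects some consequences.

\section{Random Dot Product Graphs}
\label{rdpg}

Throughout, $\M \subset \Re^q$ is a smooth, compact, connected submanifold,
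possibly with boundary, and $x^\top y \in [0,1]$ for all $x,y \in \M$.  We
assume that $\M$ spans $\Re^q$, which is the rank condition of
\cite[Theorem~1]{TP}.  The Riemannian distance $\Delta_\infty(x,y)$ is the
length of a shortest curve in $\M$ from $x$ to $y$.  It is uniformly continuous
on $\M \times \M$.

The latent positions of interest, $\ell_1,\ldots,\ell_n \in \M$, have an
arbitrary joint distribution.  Independently of them, auxiliary positions
$m_1,m_2,\ldots \iid P_\infty$ are drawn from a probability measure whose
support is $\M$.  Set $k=n+N$, write $x_1,\ldots,x_k$ for
$\ell_1,\ldots,\ell_n,m_1,\ldots,m_N$, and let $X$ be the $k \times q$ matrix
with rows $x_i^\top$.  We fix $n$ and let $N \rightarrow \infty$, either
through all integers or along a given subsequence.  By the strong law of large
numbers, the empirical distribution of $x_1,\ldots,x_k$ almost surely converges
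weakly to $P_\infty$.

\begin{defn}[RDPG]
Given the latent positions, the adjacency matrix $A$ is a symmetric
$k \times k$ matrix with zero diagonal whose entries $A_{ij}$, $i<j$, are
independent Bernoulli variables with means $x_i^\top x_j$.
\end{defn}

\begin{defn}[adjacency spectral embedding]
Let $\lambda_1,\ldots,\lambda_q$ be the $q$ largest eigenvalues of $A$, with
orthonormal eigenvectors $u_1,\ldots,u_q$.  Let $\hat{X}$ have columns
$\max(\lambda_s,0)^{1/2} u_s$.  Its rows $\hat{x}_1,\ldots,\hat{x}_k$ are the
estimated latent positions.
\end{defn}

\section{Restricted Inference on RDPGs}
\label{infer}

\begin{defn}[localization graph]
Let $0 < \epsilon_1 \leq \epsilon_2$.  A localization graph on finitely many
points of $\Re^q$ joins every pair at distance at most $\epsilon_1$ and no pair
at distance greater than $\epsilon_2$.  Each edge is weighted by its Euclidean
length.
\end{defn}

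The decision rules of \cite{TP} process the estimated latent positions as
follows.
\begin{enumerate}

\item Form a localization graph $\G_N$ on $\hat{x}_1,\ldots,\hat{x}_k$, with
radii $\epsilon_1(N)$ and $\epsilon_2(N)$.  Let $\delta_{ij}$ be the shortest
path distance from $\hat{x}_i$ to $\hat{x}_j$.  (If $\G_N$ is disconnected,
then act arbitrarily.)

\item Choose points $z_i \in \Re^d$ that globally minimize raw stress
\cite{Kruskal}.  {\em Complete graph embedding}\/ (CGE) minimizes
\[
\sigma_k(z) = \frac{1}{k^2} \sum_{i,j=1}^k
\left( \| z_i-z_j \| - \delta_{ij} \right)^2 .
\]
{\em Partial graph embedding}\/ (PGE) retains only the terms with
$i,j \leq n$.  CGE with {\em Approximate Lipschitz Embedding}\/ (ALE) minimizes
$\sigma_k$ subject to $\| z_i-z_j \| \leq K \delta_{ij}$ for all $i,j$, where
$K$ is a fixed constant.

\item Take the action $\phi(E_N)$, where
$E_N = [ \, \| z_r-z_s \| \, ]_{r,s \leq n}$.

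\end{enumerate}

An oracle knows $\ell_1,\ldots,\ell_n$, $\Delta_\infty$, and $P_\infty$.  For a
Borel map $g : \M \rightarrow \Re^d$, set $D_g(y,y') = \| g(y)-g(y') \|$ and
\[
\sigma(g) = \iint \left( D_g - \Delta_\infty \right)^2 dP_\infty \, dP_\infty .
\]
The oracle chooses an element $D_\infty$ of a set $\Min$ that depends on the
strategy.
\begin{itemize}

\item For PGE, $\Min$ consists of the distance matrices of the configurations
in $\Re^d$ that minimize raw stress for $[\Delta_\infty(\ell_r,\ell_s)]$.

\item For CGE, $\Min$ consists of the $D_g$ for which $g$ minimizes $\sigma$.

\item For ALE, $\Min$ consists of the $D_g$ for which $g$ minimizes $\sigma$
subject to $D_g \leq K \Delta_\infty$ almost everywhere.

\end{itemize}
It takes the action $\phi(E_\infty)$, where $E_\infty = D_\infty$ for PGE and
$E_\infty = [ D_\infty(\ell_r,\ell_s) ]$ otherwise.

Fix a state of nature $\theta$ and write
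$L_\theta(E) = \mbox{\tt Loss}(\theta;\phi(E))$.  Let $\E_{\tt RDPG}$ denote
expectation with the auxiliary positions held fixed.  The risks to be compared
are
\[
\Risk_N(\theta;\phi) = \E_{\tt RDPG} \, L_\theta(E_N)
\quad \mbox{and} \quad
\Risk_\infty(\theta;\phi) = \E_{\tt RDPG} \, L_\theta(E_\infty).
\]
The first is a random variable.  The second is a constant when the oracle's
choice depends only on what the oracle knows.

\section{Convergence}
\label{converge}

We follow the data through the rule, from estimated positions to
dissimilarities, to configurations, and finally to risk.

\subsection{Of the estimated latent positions}

Sharper forms of the following result appear in \cite{Lyzinski,Cape}.  A crude
rate is enough here, and it has an elementary proof.  The device of applying
Hoeffding's inequality to a squared matrix is described in \cite{survey}.

\begin{theorem}
With probability one,
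$\min_W \max_{i \leq k} \| W \hat{x}_i - x_i \| = O(k^{-1/6})$,
where $W$ ranges over the $q \times q$ orthogonal matrices.
\label{thm:ase}
\end{theorem}

\subparagraph{Proof}
Matrix norms are spectral norms.  Let $H=XX^\top$ and $R=A-H$, and condition on
the latent positions.  Each entry of $RX$, and each off-diagonal entry of
$R^2$, is a sum of $k$ terms in $[-1,1]$.  Apart from at most two, these terms
are independent with mean zero.  By Hoeffding's inequality, such an entry
exceeds $k^{2/3}+2$ in absolute value with probability at most
$2\exp(-k^{1/3}/2)$.  By the Borel-Cantelli Lemma, all of these entries are
almost surely $O(k^{2/3})$, uniformly.  The diagonal entries of $R^2$ are at
most $k$.  Bounding $\|R^2\|$ by the largest absolute row sum gives
$\|R\| = O(k^{5/6})$.

The matrix $X^\top X/k$ converges to $\int yy^\top P_\infty(dy)$, which is
positive definite.  Hence $T = X(X^\top X)^{-1}$ satisfies
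$\|T\| = O(k^{-1/2})$, $HT=X$, and $T^\top HT = I$.  By Weyl's inequality, the
$q$ largest eigenvalues of $A$ are eventually positive and the others are at
most $\|R\|$ in absolute value.  If $Q$ is the orthogonal projection onto the
span of the remaining eigenvectors, then $\hat{X}\hat{X}^\top = H+R-AQ$ and
$\|AQ\| \leq \|R\|$.  Thus $U = \hat{X}^\top T$ satisfies
\[
U^\top U = I + T^\top (R-AQ) T = I + O(k^{-1/6})
\quad \mbox{and} \quad
\hat{X} U - X = RT - AQT.
\]
The rows of $RT = RX(X^\top X)^{-1}$ are $O(k^{-1/3})$.  The rows of $A$ have
norm at most $k^{1/2}$, and
\[
\| QT \| = \left\| (QA-QR) \, T (X^\top X)^{-1} \right\| = O(k^{-2/3}),
\]
so the rows of $AQT$ are $O(k^{-1/6})$.  Therefore
$U^\top \hat{x}_i = x_i + O(k^{-1/6})$ uniformly in $i$.  As the singular
values of $U$ are $1+O(k^{-1/6})$, the $\hat{x}_i$ are uniformly bounded and
$U^\top$ lies within $O(k^{-1/6})$ of an orthogonal matrix.
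\hfill $\Box$

\bigskip

Orthogonal transformations do not affect the $\delta_{ij}$, so from now on we
suppose that the optimal $W$ has been applied to the estimates.

\subsection{Of the dissimilarities}

We need one classical fact about $\M$, which is proved in Appendix~A.

\begin{lemma}[Federer \cite{Federer}]
There exists $\tau>0$ with the following property.  If $u$ and $u'$ lie within
distance $r<\tau$ of $\M$, then they have unique nearest points
$\pi u, \pi u' \in \M$, and
$(1-r/\tau) \, \| \pi u - \pi u' \| \leq \| u-u' \|$.
\label{lm:project}
\end{lemma}

\begin{lemma}
Let $\G$ be a localization graph whose vertex set lies within Hausdorff
distance $\eta$ of $\M$, where $2\eta < \epsilon_1 \leq \epsilon_2 < \tau-\eta$.
Then $\G$ is connected, and the shortest path distance between any vertices $u$
and $v$ satisfies
\[
\left( 1 - \frac{\eta+\epsilon_2}{\tau} \right) L \; \leq \; \Delta_\G(u,v)
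\; \leq \; \frac{\epsilon_1}{\epsilon_1-2\eta} \, L
+ \| u-\pi u \| + \| v-\pi v \|,
\]
where $L = \Delta_\infty(\pi u,\pi v)$.
\label{lm:paths}
\end{lemma}

\subparagraph{Proof}
A path in $\G$ from $u$ to $v$ is a polygon that stays within $\eta+\epsilon_2$
of $\M$.  Its image under $\pi$ is a curve in $\M$ from $\pi u$ to $\pi v$, and
so has length at least $L$.  Lemma~\ref{lm:project} gives the lower bound.

Let $h = \epsilon_1-2\eta$.  On a shortest curve in $\M$ from $\pi u$ to
$\pi v$, mark the points at arc lengths $h,2h,\ldots$.  There are at most $L/h$
marks.  Move each mark to a vertex within distance $\eta$, and move the
endpoints to $u$ and $v$.  Consecutive points are now at most
$h+2\eta=\epsilon_1$ apart, so they form a path in $\G$.  Its length is at most
$L + 2\eta L/h + \| u-\pi u \| + \| v-\pi v \|$, which is the upper bound.
\hfill $\Box$

\bigskip

The vertex set of $\G_N$ lies within Hausdorff distance
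\[
\eta_N = \max_{i \leq k} \| \hat{x}_i-x_i \| +
\max_{y \in \M} \min_{i \leq k} \| y-x_i \|
\]
of $\M$.  Our only requirement on the radii is that, with probability one,
\begin{equation}
\epsilon_2(N) \rightarrow 0 \quad \mbox{and} \quad
\eta_N / \epsilon_1(N) \rightarrow 0.
\label{eq:radii}
\end{equation}
The sequences constructed in the proof of \cite[Theorem~4]{TP} satisfy this
requirement.  As in \cite{TP}, for $y,y' \in \M$ let $\Delta_N^+(y,y')$ be the
shortest path distance in a localization graph obtained by adjoining the
vertices $y$ and $y'$ to $\G_N$.

\begin{theorem}
There exist nonrandom radii $\epsilon_1(N) < \epsilon_2(N)$, depending only on
$P_\infty$, that satisfy (\ref{eq:radii}).  For any radii that satisfy
(\ref{eq:radii}), with probability one, $\G_N$ is eventually connected,
\begin{equation}
\sup_{y \neq y'} \left|
\frac{\Delta_N^+(y,y')}{\Delta_\infty(y,y')} - 1 \right| \rightarrow 0,
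\quad \mbox{and} \quad
\max_{i,j \leq k} \left| \delta_{ij} - \Delta_\infty(x_i,x_j) \right|
\rightarrow 0.
\label{eq:dissim}
\end{equation}
\label{thm:dissim}
\end{theorem}

\subparagraph{Proof}
By Theorem~\ref{thm:ase}, $\eta_N$ is eventually at most
\[
\eta'_N = N^{-1/7} + \max_{y \in \M} \min_{i \leq N} \| y-m_i \|.
\]
The $m_i$ are almost surely dense in the compact set $\M$, so $\eta'_N$
decreases to zero.  Choose $N_1<N_2<\cdots$ with
$\Pr(\eta'_{N_t} > t^{-2}) \leq 2^{-t}$, and set $\epsilon_1(N)=1/t$ and
$\epsilon_2(N)=2/t$ for $N_t \leq N < N_{t+1}$.  The Borel-Cantelli Lemma gives
(\ref{eq:radii}).

Under (\ref{eq:radii}), Lemma~\ref{lm:paths} eventually applies with
$\eta=\eta_N$, and both coefficients of $L$ tend to $1$.  For the first limit,
adjoin $u=y$ and $v=y'$.  These points are fixed by $\pi$ and do not increase
the Hausdorff distance.  For the second, take $u=\hat{x}_i$ and $v=\hat{x}_j$,
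then use $\| \pi\hat{x}_i-x_i \| \leq 2\eta_N$ and the uniform continuity of
$\Delta_\infty$.
\hfill $\Box$

\subsection{Of the Euclidean representations}

For PGE, let $D_N=E_N$.  For CGE and ALE, extend the configuration to $\M$ by
setting $f_N(y)=z_i$, where $i$ is the smallest index that minimizes
$\| y-x_i \|$, and let $D_N = D_{f_N}$.  As in \cite{TP}, convergence of $D_N$
means convergence in Frobenius norm for PGE, convergence in
$L^2(P_\infty \times P_\infty)$ for CGE, and uniform convergence for ALE.

\begin{theorem}
Assume (\ref{eq:radii}).  For each of the three strategies, with probability
one, every subsequence of $\{D_N\}$ has a further subsequence that converges to
an element of $\Min$.  Thus $\{D_N\}$ has accumulation points, and all of them
lie in $\Min$.
\label{thm:embed}
\end{theorem}

We treat the strategies in turn.  Fix an outcome for which (\ref{eq:radii}) and
(\ref{eq:dissim}) hold and the empirical distributions converge weakly to
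$P_\infty$, and fix a subsequence.

\subsubsection{Partial Graph Embedding}

\subparagraph{Proof}
Translate so that $z_1=0$.  The stress of $z_1,\ldots,z_n$ is at most that of
the zero configuration, so these points are bounded and converge along a
further subsequence.  Their stress is also at most that of any other fixed
configuration.  By (\ref{eq:dissim}), this inequality passes to the limit.
\hfill $\Box$

\subsubsection{Complete Graph Embedding}
\label{CGE}

Here we take a weak limit of the pairs $(x_i,z_i)$ and show that it is carried
by the graph of a function.  The reason is that stress penalizes sending nearly
equal positions to different places.

\subparagraph{Proof}
Translate so that $\sum_j z_j=0$.  Moving a single point cannot decrease
stress, so $z_i$ minimizes
$J_i(w) = k^{-1} \sum_{j \neq i} ( \| w-z_j \| - \delta_{ij} )^2$.
Expanding the squares and using $\sum_{j \neq i} z_j = -z_i$,
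\[
0 \geq J_i(z_i)-J_i(0) \geq \| z_i \|^2 - 2 \| z_i \| \max_j \delta_{ij}.
\]
Hence the $z_i$ lie in a closed ball $B$ that does not depend on $N$.  Pass to a
subsequence along which the empirical distribution of the pairs $(x_i,z_i)$
converges weakly to a probability measure $\gamma$ on $\M \times B$.  Its first
marginal is $P_\infty$.  For points $\xi=(x,z)$ and $\xi'=(x',z')$ and a signed
measure $\nu$, write
\[
c(\xi,\xi') = \left( \| z-z' \| - \Delta_\infty(x,x') \right)^2, \quad
S(\nu) = \iint c \, d\nu \, d\nu, \quad
J(\xi) = \int c(\xi,\cdot) \, d\gamma .
\]

{\em Step 1: moving one point.}  Let $\Gamma_x \subset \Re^d$ be the set of
minimizers of $J(x,\cdot)$.  Suppose that $(x_i,z_i) \rightarrow (x,z)$ along a
subsequence, where $i$ may depend on $N$.  By (\ref{eq:dissim}), the inequality
$J_i(z_i) \leq J_i(w)$ becomes $J(x,z) \leq J(x,w)$ in the limit, so
$z \in \Gamma_x$.  As the $z_i$ are bounded,
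\begin{equation}
x_i \rightarrow x \mbox{ and } \Gamma_x = \{ w \}
\quad \mbox{entail} \quad z_i \rightarrow w.
\label{eq:one}
\end{equation}

{\em Step 2: moving all points.}  For $h : \M \times B \rightarrow \Re^d$, let
$\gamma^h$ be the distribution of $(x,h(x,z))$ under $\gamma$.  If $h$ is
continuous, then comparing the $z_i$ with the configuration $h(x_i,z_i)$ and
passing to the limit gives
\begin{equation}
S(\gamma) \leq S(\gamma^h).
\label{eq:all}
\end{equation}
The right side is continuous in $h \in L^2(\gamma)$ and continuous maps are
dense, so (\ref{eq:all}) holds for every $h \in L^2(\gamma)$.

{\em Step 3: the limit is a graph.}  Let $f$ be any bounded Borel map with
$f(x) \in \Gamma_x$ for all $x$.  We claim that $z=f(x)$ for $\gamma$-almost
every $(x,z)$.  If not, then the support of the distribution of $(x,z,f(x))$
contains a point $(x_0,a,b)$ with $a \neq b$.  For $t>0$, let $C$ be the set of
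$(x,z)$ for which $(x,z,f(x))$ lies within $t$ of that point, so that
$p=\gamma(C)>0$.  Let $h(x,z)=f(x)$ on $C$ and $h(x,z)=z$ elsewhere, and set
$\nu = \gamma^h-\gamma$.  Because $f(x)$ minimizes $J(x,\cdot)$, we have
$\int J \, d\nu \leq 0$.  By (\ref{eq:all}),
\[
0 \leq S(\gamma+\nu)-S(\gamma) = 2 \int J \, d\nu + S(\nu) \leq S(\nu).
\]
But $\nu/p$ is the difference of two probability measures, concentrated within
$t$ of $(x_0,b)$ and $(x_0,a)$ respectively.  Hence
$S(\nu)/p^2 \rightarrow -2 \| a-b \|^2 < 0$ as $t \rightarrow 0$, a
contradiction.

{\em Step 4: conclusion.}  The function $J$ is continuous and tends to infinity
with $\|z\|$, uniformly in $x$.  Thus each $\Gamma_x$ is nonempty and
$\Gamma = \{ (x,w) : w \in \Gamma_x \}$ is compact, so the lexicographically
first and last points of $\Gamma_x$ are bounded Borel functions of
$x$.\footnote{For any compact $\Gamma$, the first coordinate of the first point
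of $\Gamma_x$, taken to be $+\infty$ if $\Gamma_x$ is empty, is lower
semicontinuous.  Coordinate $s+1$ is at most $t$ exactly when intersecting
$\Gamma$ with $\{ w_{s+1} \leq t \}$ leaves the first $s$ coordinates finite
and unchanged.  Now use induction on $s$.}
By Step~3, both equal $z$ almost everywhere.  Calling either one $f$, we have
\begin{equation}
\Gamma_x = \{ f(x) \} \quad \mbox{for $P_\infty$-almost every $x$,}
\label{eq:unique}
\end{equation}
and $\gamma$ is the distribution of $(x,f(x))$ under $P_\infty$.  By
(\ref{eq:one}), $f_N \rightarrow f$ almost everywhere, so
$D_N \rightarrow D_f$ in $L^2$ by bounded convergence.  Finally, any $g$ of
finite stress lies in $L^2(P_\infty)$, and taking $h(x,z)=g(x)$ in
(\ref{eq:all}) gives $\sigma(f) \leq \sigma(g)$.
\hfill $\Box$

\subsubsection{CGE with ALE}

\subparagraph{Proof}
Translate so that $z_1=0$.  By the constraints and (\ref{eq:dissim}),
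\begin{equation}
\| f_N(y)-z_j \| \leq K \Delta_\infty(y,x_j) + o(1)
\label{eq:ale}
\end{equation}
uniformly in $y$ and $j$.  Hence the $f_N$ are uniformly bounded and
$\| f_N(y)-f_N(y') \| \leq K \Delta_\infty(y,y') + o(1)$ uniformly.  Choose a
subsequence that converges on a countable dense subset of $\M$.  By the last
inequality, it converges uniformly to a map $f$ that is $K$-Lipschitz with
respect to $\Delta_\infty$.  Taking $y=x_j$ in (\ref{eq:ale}) gives
$\max_j \| z_j-f(x_j) \| \rightarrow 0$, so $\sigma_k(z) \rightarrow \sigma(f)$.

Now suppose that $D_g \leq K\Delta_\infty$ almost everywhere.  The closed
condition $\| w-w' \| \leq K\Delta_\infty(y,y')$ then holds for all $(y,w)$ and
$(y',w')$ in the support of the distribution of $(y,g(y))$.  That support is
therefore compact and is the graph of a $K$-Lipschitz map on $\M$.  Changing
$g$ on a null set, we may assume that $g$ is this map.  By the lower bound in
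Lemma~\ref{lm:paths}, the configuration
\[
z_i' = \left( 1 - \frac{\eta_N+\epsilon_2(N)}{\tau} \right) g(\pi \hat{x}_i)
\]
satisfies the ALE constraints.  As $\max_i \| z_i'-g(x_i) \| \rightarrow 0$,
the inequality $\sigma_k(z) \leq \sigma_k(z')$ becomes
$\sigma(f) \leq \sigma(g)$ in the limit.
\hfill $\Box$

\subsection{Of the risk functions}

Different elements of $\Min$ may have different risks.  Like
\cite[Theorem~8]{TP}, the main result therefore concerns rules whose
representations converge to one of them.

\begin{theorem}
Assume (\ref{eq:radii}), let $D_\infty \in \Min$, and suppose that one of the
following holds, the convergence being almost sure.
\begin{enumerate}

\item PGE is used and $D_N \rightarrow D_\infty$.

\item CGE is used and either
\begin{itemize}
\item[(a)] there is pointwise convergence at the vertices of interest, i.e.,
$\| z_r-z_s \| \rightarrow D_\infty(\ell_r,\ell_s)$ for $r,s \leq n$; or
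\item[(b)] $D_N \rightarrow D_\infty$ in $L^2$, $D_\infty$ is nonrandom, and the
distribution of each $\ell_r$ is absolutely continuous with respect to
$P_\infty$.
\end{itemize}

\item CGE with ALE is used and $D_N \rightarrow D_\infty$ uniformly.

\end{enumerate}
If $L_\theta$ is bounded, measurable, and almost surely continuous at
$E_\infty$, then
$\Risk_N(\theta;\phi) \rightarrow \Risk_\infty(\theta;\phi)$
almost surely, hence in probability.
\label{thm:risk}
\end{theorem}

\subparagraph{Proof}
It suffices to show that $E_N \rightarrow E_\infty$ almost surely.  Then
$L_\theta(E_N) \rightarrow L_\theta(E_\infty)$ almost surely, and the bounded
convergence theorem for conditional expectations completes the proof.  In Cases
1 and 2(a) there is nothing to show.  In Case~3, (\ref{eq:ale}) gives
$\| f_N(\ell_r)-z_r \| \rightarrow 0$, so $E_N$ has the same limit as
$[D_N(\ell_r,\ell_s)]$.

In Case 2(b), write $D_\infty=D_g$ with $g$ nonrandom.  Given any subsequence,
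construct a further subsequence and a map $f$ as in Section~\ref{CGE}.  Then
$D_f=D_g$ almost everywhere.  The support of the distribution of $(f(y),g(y))$
is therefore the graph of an isometry between subsets of $\Re^d$, and any such
isometry extends to $\Re^d$.  Applying it to the configurations, which does not
change $E_N$, we may assume that $f=g$ almost everywhere.  Now $\gamma$, $J$,
and the sets $\Gamma_x$ are determined by $g$.  Thus
$\{ x : \Gamma_x = \{g(x)\} \}$ is a nonrandom set, of full $P_\infty$-measure
by (\ref{eq:unique}), and it almost surely contains every $\ell_r$.  By
(\ref{eq:one}), $z_r \rightarrow g(\ell_r)$.  Every subsequence of $\{E_N\}$
thus has a further subsequence that tends to $E_\infty$.
\hfill $\Box$

\subparagraph{Remark}
Cases 1, 2(a), and 3 are the three cases of \cite[Theorem~8]{TP}, with the
second read pointwise, as it is in the proof given there.  Our way of extending
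configurations to $\M$ is no restriction in these cases.  For any extension
with $D_N(\ell_r,\ell_s) = \| z_r-z_s \|$, pointwise or uniform convergence
gives $E_N \rightarrow E_\infty$ directly.

\subparagraph{Remark}
Convergence in $L^2$ alone does not suffice in Case~2.  Let $\M=[0,1]$ with
$P_\infty$ uniform, and take $d=1$, $n=2$, $\ell_1=0$, $\ell_2=1$, and
$L_\theta(E) = \min(E_{12},1)$.  The minimal stress is zero, so
$D_N \rightarrow \Delta_\infty$ in $L^2$ by Theorem~\ref{thm:embed}.  For
$a \in [0,1]$, let $g(1)=a$ and $g(y)=y$ for $y<1$.  Each such $D_g$ lies in
$\Min$ and is an $L^2$ limit of $D_N$, yet its oracle risk is $a$.  The same
example shows that Theorem~\ref{thm:embed}, like \cite[Theorem~6]{TP}, needs
some convention for extending the configuration.  Extending by zero would give
$D_N=0$ almost everywhere, which is not optimal in the limit.

\section{Discussion}
\label{discuss}

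The geometry of $\M$ enters the proof through the single constant $\tau$, and
that constant does not appear in (\ref{eq:radii}).  This has two practical
consequences.  First, one may take $\epsilon_1=\epsilon_2$, so the
$\epsilon$-neighborhood graphs excluded in \cite{TP} are admissible.  Second,
the radii can often be chosen without knowing $\M$.  Suppose that $\M$ has
dimension $p$ and that $P_\infty$ has a density bounded away from zero.  Cover
$\M$ by $O(r^{-p})$ balls of radius $r$ centered on $\M$.  Each has probability
at least $cr^p$ for some $c>0$, so the chance that one of them contains no
auxiliary position is $O(r^{-p} \exp(-cNr^p))$.  This is summable when
$r=(\log N)^{-2}$.  Hence $\epsilon_1=\epsilon_2=1/\log N$ satisfies
(\ref{eq:radii}).

If $\Min$ has only one element (up to null sets, for CGE), then
Theorem~\ref{thm:embed} shows that the whole sequence $\{D_N\}$ converges.  The
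convergence assumed in Cases 1, 2(b), and 3 of Theorem~\ref{thm:risk} is then
automatic.

Two limitations of \cite{TP} remain.  The rules must find global minimizers of
raw stress, and the continuity of $L_\theta$ at $E_\infty$ must be checked for
each decision problem.

\section*{Appendix A: The Nearest Point Map}

For completeness we prove Lemma~\ref{lm:project}, following the idea of
\cite[Theorem~4.8]{Federer}.

\subparagraph{Proof}
There exists $\tau>0$ such that, for all $y,y' \in \M$, some curve in $\M$
leaves $y$ with a velocity $v$ that satisfies
\[
\| y'-y-v \| \leq \| y'-y \|^2/(2\tau).
\]
To see this, cover $\M$ by the relative interiors of finitely many charts, each
a smooth bi-Lipschitz image of a closed ball or half-ball.  If $y$ and $y'$ lie
in a common chart, then use the image of the segment between their coordinates
and apply Taylor's Theorem.  Otherwise $\| y'-y \|$ is bounded below by a
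Lebesgue number of the cover, and $v=0$ will do.

Let $y$ and $y'$ be any points of $\M$ nearest to $u$ and $u'$ respectively.
Moving from $y$ within $\M$ cannot decrease the distance to $u$, so
$(u-y)^\top v \leq 0$.  Hence
\[
(u-y)^\top (y'-y) \leq r \, \| y'-y \|^2/(2\tau).
\]
Exchanging $(u,y)$ with $(u',y')$ and adding the two inequalities,
\[
(1-r/\tau) \, \| y'-y \|^2 \leq (u'-u)^\top (y'-y) \leq
\| u'-u \| \, \| y'-y \|.
\]
This is the desired bound, and the case $u=u'$ gives uniqueness.
\hfill $\Box$

\end{document}
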